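\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}[1]{{\rm d}(#1)}
\newcommand{\rge}{\operatorname{rge}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The weakest point-based condition for metric subregularity of
equilibrium constraints with moving lower level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the metric subregularity constraint qualification (MSCQ) for programs
constrained by a generalized equation with a regular normal cone. For a fixed
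lower level set, Gfrerer and Ye gave a sufficient condition for MSCQ in terms
of derivatives at the reference point. We let the lower level set depend on the
upper level variable, remove their nondegeneracy assumption on the upper level
constraints, and determine exactly which values of these derivatives guarantee
MSCQ. When our condition fails, some problem with the same derivatives has no
H\"older error bound. The set of lower level multipliers may be unbounded.
\end{abstract}

\section{Introduction}
Mathematical programs with equilibrium constraints (MPECs) describe decisions
that must anticipate the response of a system in equilibrium. First-order
reformulations of bilevel programs are a standard instance. We consider
\begin{eqnarray*}
\mbox{(MPEC)}\qquad\min&&F(x,y)\\
\mbox{s.t.}&&0\in\phi(x,y)+\widehat N_{\Gamma(x)}(y),\qquad G(x,y)\le0,
\end{eqnarray*}
where $\Gamma(x):=\{y\mid g(x,y)\le0\}$, the maps $\phi:\R^n\times\R^m\to\R^m$
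and $G:\R^n\times\R^m\to\R^p$ are $C^1$, and $g:\R^n\times\R^m\to\R^q$ is $C^2$.
Write $z=(x,y)$ and
\[M(z):=\big(\phi(z)+\widehat N_{\Gamma(x)}(y)\big)\times\big(G(z)-\R^p_-\big).\]
A \emph{H\"older error bound} holds at a feasible point $\bar z$ if there are
$\kappa,\gamma>0$ with
\[\dist{z,M^{-1}(0)}\le\kappa\,\dist{0,M(z)}^\gamma\quad\mbox{for all $z$ near }\bar z.\]
The case $\gamma=1$ is the \emph{metric subregularity constraint qualification}
(MSCQ). Ye and Ye \cite{YY} showed that it yields M-stationarity of local
solutions. It can hold although the Karush--Kuhn--Tucker (KKT) reformulation is
subregular at no multiplier \cite{AHO,GY}.

For $g$ independent of $x$, Gfrerer and Ye \cite[Theorem 5]{GY} proved MSCQ
under three hypotheses. First, both systems $g\le0$ and $G\le0$ are metrically
subregular. Second,
\begin{equation}\label{GY1}
\nabla_xG(\bar z)^T\eta=0,\ \eta\in N_{\R^p_-}(G(\bar z))\ \Longrightarrow\
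\nabla_yG(\bar z)^T\eta=0.
\end{equation}
Third, no nonzero linearized feasible direction admits an extreme directional
multiplier $\lambda$, a directional upper level multiplier $\eta$ and $w\ne0$
such that, at $\bar z$,
\begin{equation}\label{GY2}
\nabla_x\phi^Tw=\nabla_xG^T\eta,\quad \nabla_yg_iw=0\ \ (\lambda_i>0),\quad
w^T\big(\nabla_y\phi+\nabla^2_{yy}(\lambda^Tg)\big)w\le\eta^T\nabla_yG\,w.
\end{equation}
This is also the criterion used in \cite{GY2,Ye}. For a fixed set, the limiting
coderivative of $\widehat N_\Gamma$ was computed in \cite{GO} under 2-regularity.
For moving sets, the graphical derivative is known under weak assumptions
\cite{GM19}. The coderivative results of \cite{MO,BGO,Be}, however, rely on
(directional) nondegeneracy or on calmness of an auxiliary system containing the
multiplier. Among recent papers, \cite{CZZ} verifies metric regularity for a
class of strongly monotone problems on moving sets, and \cite{BGYZZ} uses
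directional subregularity as a hypothesis for second-order optimality conditions.

Our aim is to decide exactly when the derivatives used in \cite{GY} guarantee
MSCQ, and to do so for moving sets. We keep only the first of the three
hypotheses, stated uniformly in $x$. Theorem \ref{main} gives a condition on the
first derivatives of $\phi,G$ and the first two derivatives of $g$ at $\bar z$
that is necessary and sufficient for MSCQ to hold in all problems with these
derivatives. To our knowledge no such characterization was available. It needs
no monotonicity, constant rank, 2-regularity or Mangasarian--Fromovitz (MFCQ)
assumption. For a fixed set our condition is strictly weaker than that of
\cite{GY}.

Necessity concerns the derivatives: an individual problem, such as an affine
one, may satisfy MSCQ for other reasons. One clause of the condition is phrased
through limits of matrices and is less explicit than the rest. It is void for
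fixed sets and for two broad classes of moving sets (Corollary \ref{explicit}).

Section 2 collects the tools. Section 3 presents three examples on which the
known criteria fail. Section 4 proves the characterization and returns to the
examples.

We write $T_D$ and $\widehat N_D=(T_D)^\circ$ for the tangent and regular normal
cones to $D$, both empty outside $D$. Here $^\circ$ denotes the polar cone.
Further, $\B(z;r)$ is a closed ball and $\rge$ is the range of a matrix. For a
vector or matrix, the subscript $y$ selects the last $m$ entries or columns. For
$I\subset\{1,\dots,q\}$, $\mathbf 1_I$ is the indicator vector, $\R^I_+$ is the
set of nonnegative vectors in $\R^q$ supported in $I$, and
$F_I:=\{c\in\R^q_-\mid c_i=0,\ i\in I\}$.

\section{Definitions and preliminary results}
After a translation and the deletion of inactive constraints, we have $\bar z=0$,
$g(0)=0$ and $G(0)=0$. To treat fixed and moving sets together, we fix a subspace
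$V=X_0\times\R^m$ with orthogonal projection $\pi$ such that $g=g\circ\pi$. The
choice $X_0=\R^n$ is always possible, and $X_0=\{0\}$ is the setting of
\cite{GY}. Put
\[f:=\max\{0,g_1,\dots,g_q\},\quad C:=\{z\mid G(z)\le0\},\quad
\G:=\{(z,y^*)\mid y^*\in\widehat N_{\Gamma(x)}(y)\}.\]
Throughout we assume that, for some $\kappa>0$ and all $z$ near $0$,
\[\mbox{(A1)}\quad\dist{y,\Gamma(x)}\le\kappa f(z),\qquad\qquad
\mbox{(A2)}\quad\dist{z,C}\le\kappa\,\dist{G(z),\R^p_-}.\]
Assumption (A1) is Robinson stability \cite{GM17}. It follows from MFCQ in $y$.
For $X_0=\{0\}$, (A1) and (A2) are exactly the subregularity assumptions of
\cite{GY}.

\begin{definition}
The \emph{data} are the values and first derivatives of $\phi,G,g$ at $0$,
together with the Hessians $\nabla^2g_i(0)$. A \emph{realization} is a triple
$(\tilde\phi,\tilde G,\tilde g)$ of class $C^1\times C^1\times C^2$ with these
data that satisfies $\tilde g=\tilde g\circ\pi$ and, with some constant, (A1)
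and (A2).
\end{definition}

Let $\bar y^*:=-\phi(0)$ and $A:=\nabla g(0)$, and let $B(h)$ be the matrix with
rows $h^T\nabla^2g_i(0)$. Define $m\times(n+m)$ matrices by
\[H(\lambda)e:=B(e)_y^T\lambda,\qquad L(\lambda):=\nabla\phi(0)+H(\lambda).\]
The rows of $A$ and $B(h)$ lie in $V$, and $B(h)=B(\pi h)$. A \emph{multiplier}
at $(z,y^*)$, where $g(z)\le0$, is a vector $\lambda\ge0$ with $\lambda^Tg(z)=0$
and $\nabla_yg(z)^T\lambda=y^*$. If one exists, then $(z,y^*)\in\G$.

Call an index set $I$ \emph{pointed} if some $e$ satisfies $(A_ye)_i<0$ for all
$i\in I$. As there are finitely many index sets, there is $K$ such that
\begin{equation}\label{bdd}
\norm\lambda\le K\norm{R^T\lambda}\quad
\mbox{for all $\lambda\ge0$ with pointed support and all $R$ near $A_y$.}
\end{equation}

\begin{lemma}\label{descent}
Let $c\ge1$. For every $z$ sufficiently near $0$ with $f(z)>0$ there is a unit
vector $e$ such that $(A_ye)_i\le-1/(2c\kappa)$ whenever $g_i(z)\ge f(z)/c$.
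\end{lemma}
\begin{proof}
Let $y'$ be a point of $\Gamma(x)$ nearest to $y$. Then
$0<\norm{y'-y}\le\kappa f(z)$, so the indices in question satisfy
$g_i(x,y')-g_i(z)\le-\norm{y'-y}/(c\kappa)$. Take $e=(y'-y)/\norm{y'-y}$ and use
the mean value theorem and the continuity of $\nabla g$.
\end{proof}

The next fact is standard; cf. \cite[Exercise 6.18]{RW}.

\begin{lemma}\label{persist}
Let $a\in D$ be a limit of points of sets $D_k$. Suppose that, for a closed ball
$O$ around $a$, the sets $D_k\cap O$ are closed and all cluster points of
sequences $a_k\in D_k\cap O$ lie in $D$. Then every $a^*\in\widehat N_D(a)$ is a
limit of vectors $a_k^*\in\widehat N_{D_k}(a_k)$ with $a_k\to a$.
\end{lemma}
\begin{proof}
By \cite[Theorem 6.11]{RW}, some $C^1$ function $\psi$ with $\nabla\psi(a)=a^*$
has $a$ as its unique maximizer over $D$. Maximizers $a_k$ of $\psi$ over
$D_k\cap O$ converge to $a$. Take $a_k^*=\nabla\psi(a_k)$.
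\end{proof}

We shall approximate $g$ by relaxed constraints in general position. Fix a small
closed ball $U$ around $0$. For small $\varepsilon>0$ choose a $C^\infty$ map
$g^\varepsilon=g^\varepsilon\circ\pi$ with two properties:
\begin{itemize}
\item $\norm{g_i^\varepsilon-(g_i-\varepsilon)}_{C^2(U)}\le\varepsilon^2$ for all $i$;
\item at every $z$, the full gradients $\nabla g_i^\varepsilon(z)$ of the
vanishing components are linearly independent.
\end{itemize}
To obtain it, mollify on $V$ and subtract a small constant vector whose
subvectors are regular values of the corresponding components. Sard's theorem
provides such a vector. Define $\Gamma^\varepsilon$ and $\G^\varepsilon$ from
$g^\varepsilon$.

\begin{proposition}\label{approx}
If $U$ is small enough, the following hold.
\begin{enumerate}
\item[(i)] For small $\varepsilon$ and $(z,y^*)\in\G^\varepsilon$ with $z\in U$,
the active set of $g^\varepsilon$ at $z$ is pointed. Multipliers for
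$g^\varepsilon$ exist and have norm at most $K\norm{y^*}$.
\item[(ii)] Every $(z,y^*)\in\G$ with $z\in\operatorname{int}U$ has a multiplier
with pointed support and norm at most $K\norm{y^*}$. Hence $\G$ is closed
relative to $\operatorname{int}U\times\R^m$.
\item[(iii)] As $\varepsilon\downarrow0$, every regular normal to $\G$ at such a
point is a limit of regular normals to $\G^\varepsilon$ at points converging to
$(z,y^*)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $z\in U$ and $g^\varepsilon(z)\le0$, then $f(z)\le3\varepsilon/2$, and every
active index satisfies $g_i(z)\ge\varepsilon/2$. By Lemma \ref{descent} with
$c=3$ the active set is pointed. Now \eqref{bdd} gives MFCQ in $y$ and the bound
in (i).

Consequently $\G^\varepsilon\cap(U\times\R^m)$ is closed. Every cluster point of
these sets as $\varepsilon\downarrow0$ has a multiplier as in (ii), and so lies
in $\G$. Conversely, Lemma \ref{persist} applied to $\Gamma(x)$ and
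$\Gamma^\varepsilon(x)$ shows that every $(z,y^*)\in\G$ with
$z\in\operatorname{int}U$ is a limit of points of $\G^\varepsilon$. This proves
(ii). Lemma \ref{persist} applied to $\G$ and $\G^\varepsilon$ gives (iii).
\end{proof}

Bounded multipliers under (A1) are known from \cite{GM17}. We also need the
pointed supports and the approximation.

The directions along which the constraints in $I$ can stay active form the cone
\[\T_I:=\{h\mid Ah\in F_I,\ B(h)h\in F_I+\rge A\}.\]
Note that $\T_I\subset\T_J$ for $J\subset I$. Since $F_I+\rge A$ is closed,
Taylor's formula gives
\begin{equation}\label{taylor}
z_k\to0,\quad z_k/\norm{z_k}\to h,\quad\dist{g(z_k),F_I}=o(\norm{z_k}^2)
\quad\Longrightarrow\quad h\in\T_I.
\end{equation}
The following lemma is a version of one inclusion in the graphical derivative
formulas of \cite{GY,GM19}.

\begin{lemma}\label{tangent}
If $\lambda\in\R^J_+$ and $e\in\T_J$, then $(e,H(\lambda)e)\in T_\G(0,A_y^T\lambda)$.
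\end{lemma}
\begin{proof}
Choose $s$ with $As+B(e)e\in F_J$. Then $\dist{g(te+\frac12t^2s),F_J}=o(t^2)$.
By (A1), a correction of size $o(t^2)$ gives points $z_t=(x_t,y_t)$ with
$g(z_t)\le0$ and $\delta_t:=-\lambda^Tg(z_t)=o(t^2)$. Put
\[y_t^*:=\nabla_yg(z_t)^T\lambda=A_y^T\lambda+tH(\lambda)e+o(t).\]
By Taylor's formula there is $\rho>0$ such that
$\ip{y_t^*,y-y_t}\le\delta_t+\rho\norm{y-y_t}^2$ on $\Gamma(x_t)\cap\B(y_t;1)$.
A maximizer $y_t'$ of $\ip{y_t^*,y-y_t}-2\rho\norm{y-y_t}^2$ over this set
therefore satisfies $\rho\norm{y_t'-y_t}^2\le\delta_t$. Thus $y_t'-y_t=o(t)$,
and $y_t^*-4\rho(y_t'-y_t)\in\widehat N_{\Gamma(x_t)}(y_t')$.
\end{proof}

We use one general result from \cite{GY}. It is their Proposition 3 and Theorem 2,
applied to the system $(z,-\phi(z))\in\G$, $G(z)\le0$. These results require only
$C^1$ maps, (A2) and closedness of $\G$. The last is obtained by restricting $z$
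to a smaller closed ball.

\begin{proposition}\label{foscms}
If MSCQ fails at $0$, there are $d,w,\eta$ with
\begin{equation}\label{base}
d\ne0,\quad\nabla G(0)d\le0,\quad\eta\ge0,\quad\eta^T\nabla G(0)d=0,\quad
(w,\nabla G(0)^T\eta)\ne0,
\end{equation}
numbers $t_k\downarrow0$, points $(z_k,y_k^*)\in\G$ with
\begin{equation}\label{dir}
z_k=t_kd+o(t_k),\qquad y_k^*=\bar y^*-t_k\nabla\phi(0)d+o(t_k),
\end{equation}
and normals $(z_k^*,w_k)\in\widehat N_\G(z_k,y_k^*)$ converging to $(z^*,w)$, where
\begin{equation}\label{zstar}
z^*:=\nabla\phi(0)^Tw-\nabla G(0)^T\eta.
\end{equation}
\end{proposition}

Finally we describe how realizations will be built. Fix a $C^\infty$ function
$\chi$ with values in $[0,1]$ that equals $1$ near $0$ and vanishes outside
$\B(0;\frac14)$. If $0<\norm{z_{k+1}}\le\norm{z_k}/4$, the balls
$\B(z_k;\norm{z_k}/4)$ are disjoint. \emph{Gluing} smooth maps $\vartheta_k$ at
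the points $z_k$ means forming
\[\sum_k\chi\big((z-z_k)/\norm{z_k}\big)\,\vartheta_k(z).\]
Suppose the $j$th derivative of $\vartheta_k$ is $o(\norm{z_k}^{r-j})$ uniformly
on the $k$th ball, for $j=0,\dots,r$. By Leibniz' rule the sum is then $C^r$, and
its derivatives of orders $0,\dots,r$ vanish at $0$. We pass to a subsequence
without comment to achieve the spacing.

\section{Failure of the known criteria}
In all three examples MFCQ holds in $y$ and $G$ is linear or absent, so (A1) and
(A2) are satisfied. The first shows that \eqref{GY1} excludes even one active
state constraint.

\begin{example}\label{ex1}
Take the lower level of \cite[Example 1]{GY},
\[\phi=(y_1-x_1,\ y_2-x_2,\ -1),\qquad g_i=y_3+\tfrac12y_i^2\quad(i=1,2),\]
and let $G=a_1y_1+a_2y_2$ with $a\ne0$. Then \eqref{GY1} fails for every $a$.
\end{example}

For moving sets, passing to the KKT system need not help.

\begin{example}\label{ex2}
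Let $n=1$, $m=2$ and $\beta\in\R$, with no upper level constraint, and
\[\phi=(\beta y_1-x,\ -1),\qquad g_1=y_2+\tfrac12(y_1^2-x^2),\qquad g_2=y_2.\]
The multipliers at the origin are the vectors $\lambda\ge0$ with
$\lambda_1+\lambda_2=1$. Take one with $0<\lambda_1<1$ and
$|\beta+\lambda_1|\ne1$. All KKT points near $(0,\lambda)$ have $z=0$. Yet
$z=((\beta+\lambda_1)t,t,0)$, together with $\lambda$, has KKT residual $O(t^2)$.
So for every $\beta$ the KKT system fails to be subregular at all but finitely
many multipliers.
\end{example}

Nor can the theorem of \cite{GY} be transcribed to moving sets. The obstacle is
the non-Lipschitz dependence of solutions on parameters observed by Robinson
\cite{Ro}.

\begin{example}\label{ex3}
Let $\phi=(y_1,\ y_2-1)$, $g=(y_2,\ y_2+x_1y_1-x_2)$ and $G=-x_2$. Then
\eqref{GY1} holds, and the inequality in \eqref{GY2} forces $w=0$. The generalized
equation says that $y$ is the projection of $(0,1)$ onto $\Gamma(x)$, so all
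feasible points have $y=0$. The point $x=(t,-t^2)$, $y=(-t,0)$ solves the
generalized equation and has $G=t^2$. Hence MSCQ fails at $0$.
\end{example}

\section{Necessary and sufficient condition for MSCQ}
Index sets $J\subset I$ will stand for the support of a multiplier and the active
set at points near $0$. Put
\[S=S(I,J):=\{\mu\in\R^q\mid\mu_i=0\ (i\notin I),\ \mu_i\ge0\ (i\in I\setminus J)\},\]
so that $S^\circ=\{c\mid c_i=0\ (i\in J),\ c_i\le0\ (i\in I\setminus J)\}$. We call
$(I,J)$ \emph{2-regular in direction $h$} if
\[\mu^0,\mu^1\in S,\quad A^T\mu^1=0,\quad A^T\mu^0+B(h)^T\mu^1=0
\quad\Longrightarrow\quad\mu^1=0.\]
Given also $w\in\R^m$, define
\[Z:=\begin{cases}
\{A^T\mu^0+B(h)^T\mu^1\mid\mu^0,\mu^1\in S,\ A^T\mu^1=0\}&\mbox{in the 2-regular case,}\\
\{\zeta\in V\mid\ip{\zeta_y,w}\le0,\mbox{ with equality if }I=J\}&\mbox{otherwise.}
\end{cases}\]
The first line is modelled on the cones of \cite{GO}, and the second on the
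inequality in \eqref{GY2}. Further let
\[\Lambda(y^*):=\{\lambda\ge0\mid A_y^T\lambda=y^*\},\qquad
\Lambda_J(d):=\{\lambda\in\Lambda(\bar y^*)\cap\R^J_+\mid
-L(\lambda)d\in A_y^T(\R^J_++\R\lambda)\},\]
and let $\J(y^*)$ be the family of supports of the extreme points of $\Lambda(y^*)$.
Recall that $\lambda\in\Lambda(y^*)$ is extreme exactly when the rows of $A_y$ in
its support are linearly independent.

\begin{definition}\label{abnormal}
Let $(d,w,\eta)$ satisfy \eqref{base}, and put
$\zeta(\lambda):=L(\lambda)^Tw-\nabla G(0)^T\eta$.

An \emph{abnormal system of the first kind} consists of $(d,w,\eta)$, index sets
$J\subset I$, a unit vector $h\in V$ and a vector $\lambda$ such that
\begin{gather}
I\mbox{ is pointed},\qquad|I|\le\dim V,\qquad|J|\le m,\qquad|J|<m\mbox{ if }w\ne0,\label{count}\\
\pi d=\norm{\pi d}h,\qquad h\in\T_I,\qquad\lambda\in\Lambda_J(d),\label{primal}\\
A_yw\in S^\circ,\qquad B(h)_yw\in S^\circ+\rge A_y,\qquad\zeta(\lambda)\in Z.\label{dual}
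\end{gather}
It is \emph{exceptional} if $w=0$ and $|I|>m$.

An \emph{abnormal system of the second kind} consists of $(d,w,\eta)$ with
$\pi d=0$, a vector $\hat y^*\in A_y^T\R^q_+$ and vectors $\lambda^J$ such that
\begin{equation}\label{second}
\lambda^J\in\Lambda_J(d),\qquad A_yw\in F_J,\qquad\zeta(\lambda^J)\in\T_J^\circ
\qquad\mbox{for all }J\in\J(\hat y^*).
\end{equation}
\end{definition}

The second kind does not occur when $X_0=\R^n$. For exceptional systems we need
one more test.

\begin{definition}
A system of the first kind is \emph{attainable} if there are positive null
sequences $t_k,\tau_k$, matrices $A_k$ with rows in $V$, vectors $y_k^*$, and
vectors $\mu_k$ supported in $I$ such that
\begin{equation}\label{att1}
\begin{gathered}
\tau_k/t_k\to\norm{\pi d},\qquad A_k=A+\tau_kB(h)+o(\tau_k),\\
y_k^*=\bar y^*-t_k\nabla\phi(0)d+o(t_k),\qquad A_k^T\mu_k\to\zeta(\lambda),
\end{gathered}
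\end{equation}
and the sets $P_k:=\{\lambda'\in\R^I_+\mid A_{k,y}^T\lambda'=y_k^*\}$ satisfy
\begin{equation}\label{att2}
P_k\ne\emptyset,\qquad\lambda_i'>0\ \mbox{ whenever }\lambda'\in P_k\mbox{ and }\mu_{k,i}<0.
\end{equation}
\end{definition}

Both definitions involve only the data. The next two lemmas show that
attainability is automatic unless the system is exceptional.

\begin{lemma}\label{unique}
Let $R$ be a $q\times m$ matrix with $Rw\in S^\circ$. Assume either that $w\ne0$
and $|J|<m$, or that $w=0$ and $|I|\le m$. Then there are matrices $R'$
arbitrarily near $R$ with $R'w\in S^\circ$ and $S\cap\ker R'^T=\{0\}$. In
particular, each $\lambda\in\R^J_+$ is the only $\lambda'\in\R^I_+$ with
$R'^T\lambda'=R'^T\lambda$.
\end{lemma}
\begin{proof}
If $w=0$, make the rows in $I$ independent. If $w\ne0$, move the rows in $J$
within $\{w\}^\perp$ to make them independent, and subtract a small positive
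multiple of $w^T$ from the rows in $I\setminus J$. For $\mu\in S\cap\ker R'^T$,
the equation $\mu^TR'w=0$ then forces $\mu$ to vanish on $I\setminus J$, and
independence gives $\mu=0$. The last assertion follows from $\lambda'-\lambda\in S$.
\end{proof}

\begin{lemma}\label{attain}
Every nonexceptional system of the first kind is attainable. The sequences can be
chosen so that $P_k=\{\lambda_k\}$, where $\lambda_k\to\lambda$ has support $J$,
and $A_{k,y}w_k\in S^\circ$ for some $w_k\to w$.
\end{lemma}
\begin{proof}
Let $t_k=1/k$ and $\tau=\tau_k=\norm{\pi d}t_k+t_k^2$, with $k$ large. Write
$B=B(h)$ and $\zeta=\zeta(\lambda)$. Choose $w'$ with $B_yw+A_yw'\in S^\circ$,
taking $w'=0$ if $w=0$. Put $w_k=w+\tau w'$ and $\hat w_k=(0,w_k)\in V$. Let
$\omega_k=\hat w_k/\norm{w_k}^2$ if $w\ne0$, and $\omega_k=0$ otherwise. Define
\[A_k^0:=A+\tau B-\tau^2(B_yw'+\mathbf 1_{I\setminus J})\omega_k^T,\qquad
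c_k:=A_k^0\hat w_k.\]
If $w=0$ then $c_k=0$. Otherwise
$c_k=A_yw+\tau(B_yw+A_yw')-\tau^2\mathbf 1_{I\setminus J}$, which lies in
$S^\circ$ and is negative on $I\setminus J$.

In the 2-regular case write $\zeta=A^T\mu^0+B^T\mu^1$ as in the definition of $Z$.
Take $A_k=A_k^0$ and $\mu_k=\mu^0+\mu^1/\tau\in S$. Then $A_k^T\mu_k=\zeta+O(\tau)$.

Otherwise let $\mu^0$ and $\mu^1\ne0$ violate 2-regularity, and put
$\tilde\mu_k=\mu^1+\tau\mu^0+\tau^2\mathbf 1_{I\setminus J}\in S$. Then
$(A_k^0)^T\tilde\mu_k=O(\tau^2)$, and so $\ip{\tilde\mu_k,c_k}=O(\tau^2)$. We
choose $\delta_k>0$ and $\zeta_k\in V$ with
\[\delta_k=o(\tau),\qquad\zeta_k\to\zeta,\qquad
\delta_k\ip{\zeta_k,\hat w_k}=\ip{\tilde\mu_k,c_k}\]
as follows. If $\ip{\zeta_y,w}<0$, then $w\ne0$ and $I\ne J$, so
$\ip{\tilde\mu_k,c_k}<0$. Take $\zeta_k=\zeta$ and solve for $\delta_k$. If
$\ip{\zeta_y,w}=0$, take $\delta_k=\tau^{3/2}$ and
$\zeta_k=\zeta+(\ip{\tilde\mu_k,c_k}/\delta_k-\ip{\zeta,\hat w_k})\omega_k$. Now set
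\[A_k:=A_k^0+\frac{\tilde\mu_k\big(\delta_k\zeta_k-(A_k^0)^T\tilde\mu_k\big)^T}
{\norm{\tilde\mu_k}^2},\qquad\mu_k:=\tilde\mu_k/\delta_k\in S.\]
The correction is $o(\tau)$ and has rows in $V$. Moreover $A_k\hat w_k=c_k$ and
$A_k^T\mu_k=\zeta_k$.

In both cases apply Lemma \ref{unique} to $A_{k,y}$ and $w_k$, changing $A_{k,y}$
by at most $\tau^2/(1+\norm{\mu_k})$. Choose $\nu\in\R^J_++\R\lambda$ with
$A_y^T\nu=-L(\lambda)d$. The vector $\lambda_k:=\lambda+t_k\nu+t_k^2\mathbf 1_J$
is nonnegative with support $J$, and
\[y_k^*:=A_{k,y}^T\lambda_k=\bar y^*+t_k(A_y^T\nu+H(\lambda)d)+o(t_k)
=\bar y^*-t_k\nabla\phi(0)d+o(t_k).\]
Thus \eqref{att1} holds. Lemma \ref{unique} gives $P_k=\{\lambda_k\}$, and
\eqref{att2} follows from $\mu_k\in S$.
\end{proof}

The last lemma turns approximate normals into a counterexample. The idea of
destroying subregularity by a $C^1$ perturbation with zero derivative is due to
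Gfrerer \cite{Gf}. Here the perturbation must also preserve (A2) and the form of
(MPEC).

\begin{lemma}\label{destroy}
Let $(d,w,\eta)$, $t_k\downarrow0$, $(z_k,y_k^*)\in\G$ and $z^*$ satisfy
\eqref{base}--\eqref{zstar}. Suppose there are positive $\varepsilon_k\to0$ such
that, for each $k$,
\begin{equation}\label{epsn}
\ip{z^*,z-z_k}+\ip{w,y^*-y_k^*}\le\varepsilon_k\big(\norm{z-z_k}+\norm{y^*-y_k^*}\big)
\end{equation}
for all $(z,y^*)\in\G$ near $(z_k,y_k^*)$. Then some realization
$(\tilde\phi,\tilde G,g)$ has no H\"older error bound at $0$.
\end{lemma}
\begin{proof}
Put $u^*=\nabla G(0)^T\eta$, and scale so that $\norm w^2+\norm{u^*}^2=1$. The
vector $u^*$ is normal to $D=\{e\mid\nabla G(0)e\le0\}$ at $d$. By (A2), Lemma
\ref{persist} applies to $D$ and $D_k=C/t_k$. It gives points
$z_k'=t_kd+o(t_k)$ of $C$ with regular normals converging to $u^*$. After
enlarging the null sequence $\varepsilon_k$ we have
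\begin{align}
\ip{u^*,z'-z_k'}&\le\varepsilon_k\norm{z'-z_k'}&&\mbox{for $z'\in C$ near $z_k'$},\label{epsC}\\
\norm{\phi(z)-\phi(z_k)-\nabla\phi(0)(z-z_k)}&\le\varepsilon_k\norm{z-z_k}
&&\mbox{for $z$ near $z_k$}.\label{epsphi}
\end{align}
For radii $0<r_k\le\norm{z_k}/4$, to be fixed below, let
\[\psi_k(z):=\sqrt{\varepsilon_k}\,\big(\norm{z-z_k}^2+r_k^{2k}\big)^{1/2}.\]
At the points $z_k$, glue the maps $\phi(z_k)+y_k^*+\psi_kw$ to a map $\Theta_1$,
and the maps $z_k'-z_k+\psi_ku^*$ to a map $\Theta_2$. On the $k$th ball the pieces
are $o(t_k)$ and their derivatives are $o(1)$. Hence $\Theta_1,\Theta_2$ are $C^1$
with zero value and derivative at $0$. Put
\[\tilde\phi:=\phi-\Theta_1,\qquad\tilde G:=G\circ({\rm id}+\Theta_2).\]
Since ${\rm id}+\Theta_2$ is a local diffeomorphism, $\tilde G$ satisfies (A2).
So $(\tilde\phi,\tilde G,g)$ is a realization.

Suppose $z=z_k+\Delta$ is feasible for it and $\norm\Delta\le r_k$. If $r_k$ is
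small, the cutoff equals $1$ at $z$, and feasibility means $(z,y^*)\in\G$ and
$z'\in C$, where
\[y^*=y_k^*-(\phi(z)-\phi(z_k))+\psi_k(z)w,\qquad z'=z_k'+\Delta+\psi_k(z)u^*.\]
These points are within $O(r_k)$ of $y_k^*$ and $z_k'$. Fix $r_k$ so small that
\eqref{epsn}--\eqref{epsphi} apply. Add \eqref{epsn} and \eqref{epsC}, and use
\eqref{epsphi} and $z^*+u^*=\nabla\phi(0)^Tw$. With $K'$ independent of $k$, this gives
\[\psi_k(z)\le K'\varepsilon_k\big(\norm\Delta+\psi_k(z)\big)
\le K'(\sqrt{\varepsilon_k}+\varepsilon_k)\psi_k(z),\]
which is impossible for large $k$. Thus $z_k$ has distance at least $r_k$ from the
feasible set. Its residual is $O(\psi_k(z_k))=O(r_k^k)$, which excludes every
exponent $\gamma>0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $0$ be feasible for (MPEC) and assume (A1) and (A2). The following are equivalent.
\begin{enumerate}
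\item[(a)] MSCQ holds at $0$ for every realization.
\item[(b)] Every realization has a H\"older error bound at $0$.
\item[(c)] There is no abnormal system, apart from exceptional ones that are not
attainable.
\end{enumerate}
In particular, (MPEC) satisfies MSCQ at $0$ if there is no abnormal system.
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent\textbf{(c) implies (a).}
All realizations have the same abnormal systems, so it suffices to treat
$(\phi,G,g)$. Suppose MSCQ fails, and take the objects given by Proposition
\ref{foscms}. Note that $\zeta(\lambda)=z^*+H(\lambda)^Tw$. We pass to subsequences
freely.

\emph{Case 1: $\tau_k:=\norm{\pi z_k}>0$ for all $k$.}
Let $\pi z_k/\tau_k\to h$. Then $\tau_k/t_k\to\norm{\pi d}$ and
$\pi d=\norm{\pi d}h$. By Proposition \ref{approx}(iii) we may move the points and
normals by at most $\tau_k^3$ so that
$(z_k^*,w_k)\in\widehat N_{\G^{\varepsilon_k}}(z_k,y_k^*)$ with
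$\varepsilon_k\le\tau_k^3$. This preserves \eqref{dir} and the limits above. Write
$g^k=g^{\varepsilon_k}$ and
\[A_k:=\nabla g^k(z_k)=A+\tau_kB(h)+o(\tau_k).\]

We may assume that the active set $I$ of $g^k$ at $z_k$ is constant. It is pointed.
The corresponding rows of $A_k$ are independent vectors of $V$, so
$|I|\le\dim V$. Applying \eqref{taylor} to $\pi z_k$ gives $h\in\T_I$. Choose
multipliers $\lambda_k$ for $g^k$ whose supports index independent rows of
$A_{k,y}$. They are bounded, so we may assume that they have a common support $J$
and converge to some $\lambda\in\Lambda(\bar y^*)$. By \eqref{dir},
\[A_y^T(\lambda_k-\lambda)/t_k\to-\nabla\phi(0)d-\norm{\pi d}B(h)_y^T\lambda=-L(\lambda)d.\]
The cone $A_y^T(\R^J_++\R\lambda)$ is closed, so $\lambda\in\Lambda_J(d)$. This
proves \eqref{primal}.

Let $H_k$ be the Jacobian of $\nabla_yg^k(\cdot)^T\lambda_k$ at $z_k$. Then
$H_k\to H(\lambda)$. We test the normal against two families of tangents. For
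$\mu\in S$, the points $(z_k,A_{k,y}^T(\lambda_k+s\mu))$ lie in
$\G^{\varepsilon_k}$ for small $s\ge0$. For $e$ with $A_ke\in S^\circ$, the
implicit function theorem gives a curve with $z(0)=z_k$, $z'(0)=e$ and
$g_i^k(z(s))=s(A_ke)_i$ for $i\in I$. The points
$(z(s),\nabla_yg^k(z(s))^T\lambda_k)$ then lie in $\G^{\varepsilon_k}$ for small
$s\ge0$. By Farkas' lemma we obtain
\begin{equation}\label{Sstat}
A_{k,y}w_k\in S^\circ,\qquad z_k^*+H_k^Tw_k=A_k^T\mu_k\quad\mbox{for some }\mu_k\in S.
\end{equation}
The rows of $A_{k,y}$ in $J$ are independent and orthogonal to $w_k$. Hence
$|J|\le m$, and $|J|<m$ if $w_k\ne0$. This proves \eqref{count}.

The inclusion in \eqref{Sstat} gives $A_yw\in S^\circ$ in the limit. After division
by $\tau_k$ it gives $B(h)_yw\in S^\circ+\rge A_y$. Further,
$A_k^T\mu_k\to\zeta(\lambda)$. Therefore $\zeta(\lambda)\in V$ and
\[\ip{\zeta(\lambda)_y,w}=\lim\ip{\mu_k,A_{k,y}w_k}\le0,\]
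with equality if $I=J$. This proves \eqref{dual} when $(I,J)$ is not 2-regular in
direction $h$. When it is, write
\[A_k^T\mu_k=A^T\mu_k+(B(h)+o(1))^T\tau_k\mu_k.\]
If $\tau_k\norm{\mu_k}\to\infty$, divide by this quantity and let
$\mu_k/\norm{\mu_k}\to\mu^1\in S$. Then
$A^T\mu_k/(\tau_k\norm{\mu_k})\to-B(h)^T\mu^1$. It follows that $A^T\mu^1=0$ and
$-B(h)^T\mu^1\in A^TS$, contrary to 2-regularity. So we may assume
$\tau_k\mu_k\to\mu^1\in S$. Then $A^T\mu_k\to\zeta(\lambda)-B(h)^T\mu^1$. This limit
lies in $A^TS$, and $A^T\mu^1=0$. Hence \eqref{dual} holds, and we have a system of
the first kind.

This system is attainable. Indeed, \eqref{att1} has been verified. Suppose first
that $w_k=0$ for all $k$. The derivation of \eqref{Sstat} applies to every
$\lambda'\in P_k$, with its support $J'$ in place of $J$, and gives
$z_k^*\in A_k^TS(I,J')$. The rows of $A_k$ in $I$ are independent, so
$\mu_k\in S(I,J')$. This is \eqref{att2}. Suppose instead that $w_k\ne0$ for all
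$k$. Apply Lemma \ref{unique} to $A_{k,y}$ and $w_k$, with a change of at most
$\tau_k^2/(1+\norm{\mu_k})$, and redefine $y_k^*=A_{k,y}^T\lambda_k$. Then
\eqref{att1} persists and $P_k=\{\lambda_k\}$, which gives \eqref{att2}. So (c) fails.

\emph{Case 2: $\pi z_k=0$ for all $k$.}
Then $\pi d=0$, and $\Lambda(y_k^*)$ is the nonempty multiplier set at
$(z_k,y_k^*)$. We may assume that $\J(y_k^*)$ is constant. Put $\hat y^*=y_1^*$. For
$J\in\J(\hat y^*)$, let $\lambda_k^J$ be the extreme point of $\Lambda(y_k^*)$ with
support $J$. By linear independence it converges to some $\lambda^J$. Since
$H(\lambda^J)d=0$, \eqref{dir} gives $\lambda^J\in\Lambda_J(d)$.

Varying $\lambda_k^J$ as in Case 1, now with all constraints active, yields
$A_yw_k\in F_J$. The set $\G$ is invariant under translations of $z$ by $V^\perp$,
so Lemma \ref{tangent} yields $z_k^*+H(\lambda_k^J)^Tw_k\in\T_J^\circ$. In the limit
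we obtain \eqref{second}, and again (c) fails.

\medskip\noindent\textbf{(b) implies (c).}
Suppose (c) fails. We find a realization to which Lemma \ref{destroy} applies.

\emph{Case 1: there is a system of the first kind that is nonexceptional or attainable.}
Take sequences satisfying \eqref{att1} and \eqref{att2}. If the system is
nonexceptional, take those of Lemma \ref{attain}. We first construct $\tilde g$ with
active set $I$ and Jacobian $A_k$ at suitable points.

Choose $s\in V$ with $As+B(h)h\in F_I$, and put $\xi_k^0=\tau_kh+\frac12\tau_k^2s$.
The quantity
\[\dist{g(\xi_k^0),F_I}+\tau_k\norm{\nabla g(\xi_k^0)-A_k}\]
is $o(\tau_k^2)$. It is therefore $o(\rho_k)$ for some positive sequence
$\rho_k=o(\tau_k^2)$. Since $I$ is pointed, there is $e\in\R^m$ with $(A_ye)_i\ge2$
for $i\in I$. Put
\[b:=2+\norm{A_ye}_\infty,\qquad\xi_k:=\xi_k^0+\rho_k(0,e),\qquad
E_k:=\nabla g(\xi_k)-A_k.\]
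Then $\norm{\xi_k}/\tau_k\to1$ and $\tau_k\norm{E_k}=o(\rho_k)$. For large $k$,
\[g_i(\xi_k)=\rho_k\big((A_ye)_i+o(1)\big)\quad(i\in I),\qquad
g_i(\xi_k)<b\rho_k\quad(i\notin I).\]
Let $a_{k,i}=g_i(\xi_k)$ for $i\in I$, and $a_{k,i}=b\rho_k$ otherwise. For large
$k$, all components of $\vartheta_k(z):=a_k+E_k(z-\xi_k)$ lie in
$[\rho_k,(b+1)\rho_k]$ on $\B(\xi_k;\norm{\xi_k}/4)$. Glue these maps at the points
$\xi_k$ and compose with $\pi$. The resulting map $\theta$ is $C^2$, vanishes at $0$
with its first two derivatives, and satisfies
\[0\le\theta_j\le c\,\theta_i\quad\mbox{for all $i,j$, where }c:=b+1.\]

We claim that $\tilde g:=g-\theta$ satisfies (A1). Define $\tilde f$ from $\tilde g$.
If $\tilde g_i(z)=\tilde f(z)>0$, then for all $j$
\[g_j(z)\le\tilde f(z)+\theta_j(z)\le c\big(\tilde f(z)+\theta_i(z)\big)=c\,g_i(z).\]
Let $\sigma=1/(4c\kappa)$. By Lemma \ref{descent} and $\nabla\tilde g(0)=A$, at every
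$z$ near $0$ with $\tilde f(z)>0$ the function $\tilde f(x,\cdot)$ has derivative less
than $-\sigma$ in some unit direction. For $z$ near $0$, a global minimizer $y'$ of
$\tilde f(x,\cdot)+\sigma\norm{\cdot-y}$ satisfies $\sigma\norm{y'-y}\le\tilde f(z)$.
So $(x,y')$ is near $0$, and minimality forces $\tilde f(x,y')=0$. This proves the
claim, and $(\phi,G,\tilde g)$ is a realization. Let $\tilde\G$ be its normal cone graph.

At $z_k:=\xi_k+t_k(d-\pi d)$ the map $\tilde g$ vanishes on $I$, is negative off $I$,
and has Jacobian $A_k$. Thus $P_k$ is the multiplier set at
$(z_k,y_k^*)\in\tilde\G$, and \eqref{dir} holds. Fix a large $k$, let
$(z,y^*)\to(z_k,y_k^*)$ in $\tilde\G$, and write $\Delta=z-z_k$. Proposition
\ref{approx}(ii), applied to $\tilde g$, gives bounded multipliers $\lambda'$ at
$(z,y^*)$. Their cluster points lie in $P_k$. By \eqref{att2}, eventually
$\tilde g_i(z)=0$ whenever $\mu_{k,i}<0$. Hence
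$\mu_k^T\tilde g(z)\le0=\mu_k^T\tilde g(z_k)$, and so
\[\ip{A_k^T\mu_k,\Delta}\le o(\norm\Delta).\]
If $w=0$, this shows that $(A_k^T\mu_k,0)$ is a regular normal to $\tilde\G$ at
$(z_k,y_k^*)$.

If $w\ne0$, then $\lambda'\to\lambda_k$, and eventually $\lambda'-\lambda_k\in S$.
Let $H_k$ be the Jacobian of $\nabla_y\tilde g(\cdot)^T\lambda_k$ at $z_k$. Then
\[\ip{w_k,y^*-y_k^*}=\ip{A_{k,y}w_k,\lambda'-\lambda_k}+\ip{w_k,H_k\Delta}+o(\norm\Delta)
\le\ip{H_k^Tw_k,\Delta}+o(\norm\Delta).\]
So $(A_k^T\mu_k-H_k^Tw_k,\,w_k)$ is a regular normal. In both cases the normals
converge to $(z^*,w)$ as $k\to\infty$. This gives \eqref{epsn} for $\tilde\G$.

\emph{Case 2: there is a system of the second kind.}
We keep $g$ and put
\[t_k=1/k,\qquad z_k=t_kd,\qquad y_k^*=\bar y^*-t_k\nabla\phi(0)d+t_k^2\hat y^*.\]
For $J\in\J(\hat y^*)$, let $\hat\lambda^J$ be the corresponding extreme point of
$\Lambda(\hat y^*)$. Choose $\nu^J\in\R^J_++\R\lambda^J$ with
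$A_y^T\nu^J=-\nabla\phi(0)d$. For large $k$, the vector
$\lambda_k^J:=\lambda^J+t_k\nu^J+t_k^2\hat\lambda^J$ lies in $\Lambda(y_k^*)$ and has
support $J$. In particular $(z_k,y_k^*)\in\G$.

Every extreme point $\lambda'$ of $\Lambda(y_k^*)$ is one of the $\lambda_k^J$. To see
this, let $\ell$ be the sum of the coordinates outside the support of $\lambda'$. Then
$\lambda'$ is the unique minimizer of $\ell$ over $\Lambda(y_k^*)$. Some
$\hat\lambda^J$ minimizes $\ell$ over $\Lambda(\hat y^*)$. By complementary slackness,
a dual solution of that linear program also certifies that $\lambda_k^J$ minimizes
$\ell$ over $\Lambda(y_k^*)$. So $\lambda'=\lambda_k^J$.

Fix a large $k$ and any sequence $(z,y^*)\to(z_k,y_k^*)$ in $\G$, and write
$\Delta=z-z_k$. By Proposition \ref{approx}(ii), along a subsequence there are
multipliers with a fixed pointed support $I$ that converge to some
$\lambda'\in\Lambda(y_k^*)\cap\R^I_+$. This face of $\Lambda(y_k^*)$ is bounded by
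\eqref{bdd}. Hence $\lambda'$ is a convex combination of vectors $\lambda_k^J$ with
$J\subset I$.

By \eqref{second} we have $A_yw\le0$ and $\ip{w,y_k^*}=0$. Since
$\nabla g(z)=\nabla g(\Delta)$, it follows that
\[\ip{z^*,\Delta}+\ip{w,y^*-y_k^*}\le\ip{z^*+H(\lambda')^Tw,\Delta}+o(\norm\Delta),\]
where the right side is $0$ if $\Delta=0$. Since $g(\Delta)=g(z)\in F_I$, every cluster
point $e$ of $\Delta/\norm\Delta$ lies in $\T_I$ by \eqref{taylor}. It therefore lies
in $\T_J$ for all $J\subset I$, and \eqref{second} gives
\[\ip{z^*+H(\lambda')^Tw,e}\le\max_J\norm{H(\lambda_k^J-\lambda^J)^Tw}=:\varepsilon_k'.\]
As the sequence was arbitrary, \eqref{epsn} holds with
$\varepsilon_k=\varepsilon_k'+1/k\to0$.

In either case Lemma \ref{destroy} shows that (b) fails.
\end{proof}

Attainability can be written with finitely many quantifiers over real variables. By
the Tarski--Seidenberg theorem, (c) is therefore always a semialgebraic condition on
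the data. In the following situations the attainability test is not needed.

\begin{corollary}\label{explicit}
Assume (A1), (A2) and one of the following:
\begin{enumerate}
\item[(i)] $X_0=\{0\}$;
\item[(ii)] $\eta\ge0$ and $\nabla G(0)^T\eta\in V$ imply $\nabla G(0)^T\eta=0$, as
happens when no upper level constraint is active;
\item[(iii)] the rows of $\nabla g(0)$ and $\nabla G(0)$, taken together, are linearly
independent.
\end{enumerate}
Then MSCQ holds for every realization if and only if there is no abnormal system.
\end{corollary}
\begin{proof}
An exceptional system has $m<|I|\le\dim V$ and
$0\ne-\nabla G(0)^T\eta\in Z\subset V$. This is incompatible with (i) and with (ii).
Under (iii) every pair $(I,J)$ is 2-regular and $Z=A^TS$, so it is incompatible with
(iii) as well.
\end{proof}

Condition (iii) concerns gradients in $(x,y)$, so it allows nonunique lower level
multipliers.

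For $X_0=\{0\}$, the second and third hypotheses of \cite[Theorem 5]{GY} depend only
on the data. That theorem thus applies to all realizations at once, and by Corollary
\ref{explicit} its hypotheses exclude abnormal systems. So Theorem \ref{main} covers
every problem that it covers. The same argument applies to any sufficient condition
that uses only (A1), (A2) and the data. The next example shows that the improvement is
strict. We write $d=(u,v)$.

\begin{example}[Example \ref{ex1} revisited]
Take $X_0=\{0\}$. Any $\lambda\in\Lambda_J(d)$ has $\lambda_1+\lambda_2=1$ and
$u_i=(1+\lambda_i)v_i$ for $i=1,2$. Hence $v\ne0$, and only the first kind can occur.
Since $J\ne\emptyset$, we get $v_3=w_3=0$, and $\zeta(\lambda)\in V$ gives $w_1=w_2=0$.
Therefore $\eta>0$, $a_1v_1+a_2v_2=0$ and $\zeta(\lambda)_y=-\eta(a_1,a_2,0)$.

If $|I|=1$, then $Z$ is the $y_3$-axis and does not contain $\zeta(\lambda)$. If
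$I=\{1,2\}$, then $h\in\T_I$ means $v_1^2=v_2^2$, which forces $|a_1|=|a_2|$.
Conversely, let $|a_1|=|a_2|$. Take $J=I=\{1,2\}$, $\lambda=(\frac12,\frac12)$,
$v=(a_2,-a_1,0)$ and $u=\frac32(v_1,v_2)$. Then $Z$ is spanned by the $y$-vectors
$(0,0,1)$ and $(a_2,a_1,0)$, and it contains $\zeta(\lambda)$. So the data guarantee
MSCQ exactly when $|a_1|\ne|a_2|$.
\end{example}

\begin{example}[Example \ref{ex2} revisited]
Take $X_0=\R$. An abnormal system has $w\ne0$. Hence $|J|=1$, $\lambda_1\in\{0,1\}$ and
$w=(w_1,0)$. With $\alpha=\beta+\lambda_1$ we find
\[d=v_1(\alpha,1,0),\qquad\zeta(\lambda)=w_1(-1,\alpha,0).\]
If $I=J$, then $Z=\R(0,0,1)$, which does not contain $\zeta(\lambda)$. So $I=\{1,2\}$,
and $h\in\T_I$ means $\alpha=\pm1$. Put $\sigma=1$ if $J=\{2\}$ and $\sigma=-1$ if
$J=\{1\}$. The pair $(I,J)$ is 2-regular in direction $h$, and
\[Z=\R(0,0,1)+\R_+\,\sigma\alpha v_1(-1,\alpha,0).\]
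The last two conditions in \eqref{dual} read $\sigma v_1w_1\le0$ and
$\sigma\alpha v_1w_1>0$. They can be met exactly when $\alpha=-1$. So the data guarantee
MSCQ exactly when $\beta\notin\{-1,-2\}$, despite the failure of subregularity for the
KKT system.
\end{example}

\begin{example}[Example \ref{ex3} revisited]
With $X_0=\R^2$, the failure of MSCQ is detected by the nonexceptional system
\[d=(1,0,-1,0),\quad w=0,\quad\eta=1,\quad I=\{1,2\},\quad J=\{2\},\quad\lambda=(0,1).\]
Indeed $Ad=0$, $L(\lambda)d=0$, $A$ has full row rank, and
$\zeta(\lambda)=A^T(1,-1)^T\in A^TS$.
\end{example}

\end{document}
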